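# Global Convergence of $f$-Divergence Training for Energy-Based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The $f$-EBM algorithm trains an energy-based model by single-step gradient descent-ascent on a variational $f$-divergence. Yu et al. (2020) proved local stability for a well-specified model, under a rank condition that can hold only if the energy has one parameter. They left global convergence open. We settle this question when the energy and the variational function are linear in the same bounded features and share a learning rate. For every standard $f$, in any dimension and without realizability, the dynamics reach the maximum likelihood solution from every initialization if and only if the output bias has a positive net learning rate. The convergence is exponential, and we prove corresponding results for minibatch updates and infinite-width models. For general deep architectures we prove global convergence to stationarity, with no expressiveness condition in the KL case. We also prove local convergence without rank conditions, under a sharp condition on the bias.

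## 1. Introduction

Energy-based models (EBMs) specify a density only up to normalization. This makes them expressive, but it makes most discrepancy measures hard to optimize. Yu et al. (2020) introduced $f$-EBM, a minimax formulation that handles general $f$-divergences, and trained it with one gradient step per player. Their main theorem gives local exponential stability at a nondegenerate equilibrium where the model equals the data distribution. However, training starts far from equilibrium, deep networks have degenerate optima, and the choice of $f$ matters most when the model is misspecified.

In this paper, we address these three issues with Lyapunov functions adapted to $f$-EBM. The decisive parameter turns out to be the output bias, which tracks the log-partition function. We first prove convergence from every initialization for exponential families, for their stochastic training, and for kernel models (Theorems 1–3). We then treat arbitrary architectures, both globally (Theorem 4) and near singular or misspecified solutions (Theorem 5).

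## 2. Preliminaries

### 2.1 The $f$-EBM Objective

Let $\mu$ be a base probability measure on $\mathcal X$, let $p$ be the data distribution, and let $q=q_\theta=e^{-E_\theta}/Z_\theta$ be the model. We identify measures with their $\mu$-densities when these exist. For a divergence $D_f(p\|q)=\mathbb E_q f(p/q)$, put
$$A(u)=f'(e^u),\qquad B(u)=f^*(f'(e^u))=e^uf'(e^u)-f(e^u),\qquad w(u)=e^uf''(e^u).$$
Then $A'=w$ and $B'=e^uw$. The following assumption is in force throughout.

**Assumption 1.** The function $f$ is $C^3$ on $(0,\infty)$, with $f(1)=0$, $f''>0$ and $\kappa:=\sup|w'|/w<\infty$. The maps $\theta\mapsto E_\theta$ and $\omega\mapsto H_\omega$ are $C^2$ into the bounded measurable functions with the supremum norm.

Every divergence listed by Yu et al. qualifies. KL, reverse KL, Pearson, Neyman, squared Hellinger and the $\alpha$-divergences have $w(u)\propto e^{(\alpha-1)u}$ for some $\alpha$. Jensen–Shannon has $w(u)\propto1/(1+e^u)$. For KL, $\kappa=0$.

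We call the problem *analytic* if $f$ and both maps are real analytic. Networks with tanh, softplus or swish activations on a compact domain give analytic maps.

We write the energy and the variational function as $E_\theta+b_E$ and $H_\omega+b_H$, displaying their output biases. The objective depends on the biases only through $s=b_E+b_H$:
$$V(\theta,\omega,s)=\mathbb E_pA(u)-\mathbb E_{q_\theta}B(u),\qquad u=E_\theta+H_\omega+s.$$

### 2.2 Single-Step Dynamics

Define the signed measure $dr=w(u)(dp-e^u\,dq)$. Since $\nabla_\theta\log q=-\nabla E_\theta+\mathbb E_q\nabla E_\theta$, we have
$$\partial_sV=\int dr,\qquad \nabla_\omega V=\int\nabla H_\omega\,dr,\qquad \nabla_\theta V=\int\nabla E_\theta\,dr+\operatorname{Cov}_q(\nabla E_\theta,B(u)).\tag{1}$$
Give $\theta,\omega,b_E,b_H$ the learning rates $1$, $\tau>0$, $\gamma_E\ge0$, $\gamma_H\ge0$. With $z=(\theta,\omega,s)$ and the *net bias rate* $\gamma=\gamma_H-\gamma_E$, the dynamics are
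$$\dot z=v(z):=(-\nabla_\theta V,\ \tau\nabla_\omega V,\ \gamma\,\partial_sV).\tag{2}$$
The flow of Yu et al. has $\tau=1$. It has $\gamma=1$ if only the variational function has a trainable bias, and $\gamma=0$ if both networks have one or neither does.

## 3. Method

### 3.1 Challenges of Linearization

Suppose that $q_{\theta^*}=p$ and that the variational function is optimal. Count any trainable bias among the parameters, and set $m=\mathbb E_p\nabla E$ and
$$K_{EE}=\operatorname{Cov}_p(\nabla E)-mm^\top,\qquad K_{EH}=m\,\mathbb E_p[\nabla H]^\top,\qquad K_{HH}=\mathbb E_p[\nabla H\nabla H^\top].$$
Theorem 5 of Yu et al. gives local exponential stability if $K_{EE}\succeq0$, $K_{HH}\succ0$, and $K_{EH}^\top$ has full column rank.

Since $K_{EH}$ has rank at most one, the last condition forces $\dim\theta=1$. One can avoid it by assuming $K_{EE}\succ0$, but the other two conditions remain restrictive. Adding a large linear function of $\theta$ to the energy leaves the model unchanged and destroys $K_{EE}\succeq0$. A redundant unit makes $K_{HH}$ singular. Moreover, the Jacobian says nothing about distant initializations.

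### 3.2 Two Structural Properties of $f$-EBM

We call the networks *matched* if
$$E_\theta=\theta\cdot\phi,\qquad H_\omega=\omega\cdot\phi,\qquad \tau=1$$
for a measurable feature map with $|\phi|\le L$. This is the linear version of using one architecture and one learning rate for both players. With $\eta=\theta+\omega$ we have $u=\eta\cdot\phi+s$.

**Lemma 1.** *For matched networks,*
$$\dot\eta=-\operatorname{Cov}_q(\phi,B(u)),\qquad \eta\cdot\dot\eta=-\operatorname{Cov}_q(u,B(u))\le0.$$
*Moreover, $s\,\partial_sV\le0$ whenever $|s|\ge(2\kappa+1)L|\eta|$. These statements remain true if $p$ and $q$ in (1) are replaced by arbitrary probability measures.*

For general networks and bounded $\log p$, define
$$\Phi(\theta)=D_f(p\|q_\theta),\qquad \Delta=\Phi-V,\qquad \ell=\log(p/q_\theta),\qquad g=u-\ell.$$
Also let $m_\theta=\mathbb E_q\nabla E_\theta$ and $G_\theta=\sup_x|\nabla E_\theta(x)|$.

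**Lemma 2.** *We have*
$$\Delta=\mathbb E_p\int_0^g w(\ell+t)(e^t-1)\,dt\ge0,\qquad |\nabla_\theta\Delta-m_\theta\,\partial_s\Delta|\le2\kappa G_\theta\Delta.$$

Thus, to first order, an inexact variational function corrupts the energy gradient only through the bias gradient. Both lemmas are proved in Appendix A.

## 4. Theoretical Analysis

Theorems 1–5 are proved in Appendices B–F. Parameters are finite-dimensional except in Theorem 3.

### 4.1 Global Convergence for Matched Networks

Let $\mathcal C\subset\mathbb R^d$ be the convex hull of the support of the law of $\phi$ under $\mu$.

**Assumption 2.** We have $\phi\in\mathcal C$ $p$-almost surely, and $\mathbb E_p\phi\in\operatorname{int}\mathcal C$.

This is the classical condition for a unique maximum likelihood parameter $\theta^\circ$ to exist. The distribution $p$ may be empirical or otherwise lie outside the model. Put $z^\circ=(\theta^\circ,-\theta^\circ,0)$ and $F=\operatorname{Cov}_{q_{\theta^\circ}}(\phi)$. Our main result is the following.

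**Theorem 1.** *Let the networks be matched and let Assumption 2 hold.*

*(a) If $\gamma>0$, then $z^\circ$ is exponentially stable, and from every initialization*
$$|z(t)-z^\circ|=O(e^{-\lambda t})\qquad\text{for all }\lambda<\lambda^\circ:=f''(1)\min\{\gamma,\lambda_{\min}(F)\}.$$
*The Jacobian at $z^\circ$ has real spectrum, with largest eigenvalue $-\lambda^\circ$.*

*(b) If $\gamma\le0$, then $z^\circ$ is not even locally attracting. If $\gamma=0$, $s(0)\neq0$ and $\mathbb E_p\phi\ne0$, then $\theta(t)\not\to\theta^\circ$ for every choice of $\theta(0),\omega(0)$.*

So the original flow converges globally when only the variational function has a bias. Training a bias in the energy at the same rate destroys this, although that bias does not affect the model. Note also that the limit in (a) does not depend on $f$.

Next we consider the minibatch algorithm. Iteration $k$ draws $n\ge2$ independent samples from each of $p$ and $q_{\theta_k}$, and evaluates (1) with the two empirical measures. It then takes a step of deterministic size $h_k>0$. The players may move simultaneously. They may also alternate on the same minibatches, as in Algorithm 1 of Yu et al.

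**Theorem 2.** *In the setting of Theorem 1(a), for every initialization there is an $\varepsilon>0$ such that $z_k\to z^\circ$ almost surely whenever $\sum h_k=\infty$ and $\sum h_k^2\le\varepsilon$.*

Infinite-dimensional features describe infinitely wide networks in the tangent kernel regime (Jacot et al., 2018), provided the initial outputs lie in the feature space.

**Theorem 3.** *Let the networks be matched, with $\phi$ valued in a separable Hilbert space, and let $\gamma>0$. Suppose that $\log p$ is a uniform limit of functions $\omega\cdot\phi+\mathrm{const}$. Then, from every initialization,*
$$\frac1T\int_0^T\mathrm{KL}(p\|q_{\theta(t)})\,dt\longrightarrow0.$$

For a universal kernel on a compact space, this covers every continuous positive density.

### 4.2 Global Convergence for General Architectures

**Theorem 4.** *Let $\log p$ be bounded, $W=\Phi+\Delta$ and $\Omega=\{W\le W(z(0))\}$. Suppose that $G_\theta\le G$ and $\kappa\Delta\le D|\nabla_{\omega,s}V|$ on $\Omega$, for constants $G,D\ge0$. If*
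$$\gamma>(1+2D)^2G^2,\qquad \tau>2D(1+2D)G^2,$$
*then the solution exists for all $t\ge0$ and*
$$\int_0^\infty|\nabla_\theta D_f(p\|q_{\theta(t)})|^2\,dt\le W(z(0)).$$
*If the problem is analytic and the solution is bounded, it converges to an equilibrium at which $\nabla_\theta D_f(p\|q_\theta)=0$.*

For KL we can take $D=0$. Then $\gamma>G^2$ suffices for any variational network, however poor, and for any $\tau>0$. For other $f$, a finite $D$ exists if $\Omega$ is bounded and $H_\omega=\omega\cdot\psi$ with $\log p\in\operatorname{span}(\psi,1)$; see Appendix E.

### 4.3 Local Convergence Without Rank Conditions

**Theorem 5.** *Let the problem be analytic, with $\log p$ bounded. Let $\theta^*$ be any local minimizer of $D_f(p\|q_\theta)$, and suppose $H_{\omega^*}+s^*=\log(pZ_{\theta^*})$. Let $\tau>0$ and $\gamma\ge0$, with $s$ held at $s^*$ if $\gamma=0$. Assume*
$$\nabla^2_\theta V(z^*)+\gamma\bar w I\succ0,\qquad \bar w:=\mathbb E_p\,w\big(\log(p/q_{\theta^*})\big).\tag{3}$$
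*Then $z^*$ is Lyapunov stable. Every solution starting near $z^*$ converges, at least at a polynomial rate, to an equilibrium with $\Phi=\Phi(\theta^*)$ and $\Delta=0$. If the Hessian of $V$ in the trained variables is nonsingular at $z^*$, then $z^*$ is exponentially stable.*

In the realizable case, (3) reads $K_{EE}+\gamma I\succ0$. For the original flow with $\gamma=1$, the three conditions of Section 3.1 are thus replaced by $K_{EE}\succ-I$. In general, $\nabla_\theta^2V(z^*)=\nabla^2\Phi(\theta^*)-\bar w\,m_{\theta^*}m_{\theta^*}^\top$, so (3) holds whenever $\gamma>|m_{\theta^*}|^2$.

**Example 1 (the threshold is sharp).** Let $p=\mu$ be uniform on $\{\pm1\}$, and take $E_\theta=\theta(x+a)$, $H_\omega=\omega x$ and $f''(1)=1$. By Lemma 2, the quadratic part of $V$ at the origin is
$$\tfrac12\big(\theta^2-\omega^2-(s+a\theta)^2\big).$$
Condition (3) is $a^2<1+\gamma$. The $(\theta,s)$ block of the Jacobian decouples and has trace $a^2-1-\gamma$. So the origin is unstable for every $\tau$ when $a^2>1+\gamma$.

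## 5. Related Work

The closest result is Theorem 5 of Yu et al. (2020), which follows the GAN analyses of Nagarajan & Kolter (2017) and Mescheder et al. (2018). We know of no later convergence analysis of $f$-EBM.

For general games, Fiez & Ratliff (2021) and Li et al. (2022) prove local convergence at nondegenerate minimax points when the whole maximizing player is fast enough. Theorem 5 allows arbitrary degeneracy and constrains the rate of only one scalar.

Yang et al. (2020, 2022) obtain global results under Polyak–Łojasiewicz conditions with separated learning rates. Such conditions alone do not ensure convergence (Mourrat, 2026). Zheng et al. (2023) and Lu & Wang (2025) use Kurdyka–Łojasiewicz conditions with modified algorithms. Theorems 1–3 assume neither gradient domination nor timescale separation.

Several of our ingredients come from earlier work. The potential $\Phi+\Delta$ is of the type used by Yang et al. Combining squared velocity with the objective, as in Appendix F, goes back to Krasovskii's method and to Brayton & Moser (1964). The finite-length argument is due to Łojasiewicz (see Absil et al., 2005). Moment matching at the optima of linear $f$-GANs (Liu et al., 2017; Liu & Chaudhuri, 2018) explains the location of $z^\circ$, but not why it attracts. Learning the normalizer as a parameter is familiar from noise-contrastive estimation (Gutmann & Hyvärinen, 2012).

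## 6. Discussion and Future Work

For matched networks, the sign of the net bias rate decides whether single-step $f$-EBM converges globally. For general networks, the size of that rate replaces the earlier rank and semidefiniteness assumptions.

Our results assume bounded networks and exact sampling. Theorem 3 concerns time averages. Theorem 4 gives stationarity rather than optimality, and needs an extra condition when $f$ is not KL. Theorem 5 assumes analyticity, and it omits one borderline case covered by Yu et al.: scalar $\theta$ with $K_{EE}=0$ and no bias. Approximate MCMC sampling, and unconditional global results for deep networks with general $f$, remain open.

## A. Proofs of Lemmas 1 and 2

In the appendices, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the initialization but never on time.

**Lemma 1.** In $\dot\theta+\dot\omega$, the two terms $\int\phi\,dr$ cancel, which gives the formula for $\dot\eta$. If $u'$ is an independent copy of $u$ under $q$, then
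$$\operatorname{Cov}_q(u,B(u))=\tfrac12\mathbb E\big[(u-u')(B(u)-B(u'))\big]\ge0,\tag{4}$$
because $B$ is increasing.

Put $k=L|\eta|$. Then $|u-s|\le k$ and $e^{-\kappa k}\le w(u)/w(s)\le e^{\kappa k}$. If $s\ge(2\kappa+1)k$, then
$$\mathbb E_q[e^uw(u)]\ge w(s)e^{s-k-\kappa k}\ge w(s)e^{\kappa k}\ge\mathbb E_pw(u).$$
If $s\le-(2\kappa+1)k$, then similarly $\mathbb E_q[e^uw(u)]\le w(s)e^{-\kappa k}\le\mathbb E_pw(u)$. In both cases $s\,\partial_sV\le0$. We used only that $p$ and $q$ are probability measures. ∎

**Lemma 2.** The definitions give $\Phi=\mathbb E_pA(\ell)-\mathbb E_qB(\ell)$. Hence
$$\Delta=\int\!\!\int_\ell^uw(t)(qe^t-p)\,dt\,d\mu,$$
which is the stated formula after shifting $t$ by $\ell$.

Since $g=H_\omega+s-\log p-\log Z_\theta$, we have $\nabla_\theta g=m_\theta$ and $\partial_sg=1$. Also $\nabla_\theta\ell=\nabla E_\theta-m_\theta$. Therefore
$$\nabla_\theta\Delta-m_\theta\partial_s\Delta=\mathbb E_p\Big[(\nabla E_\theta-m_\theta)\int_0^gw'(\ell+t)(e^t-1)\,dt\Big].$$
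The bound follows because $|w'|\le\kappa w$ and $e^t-1$ has one sign between $0$ and $g$. ∎

## B. Proof of Theorem 1

For use in Appendix C, we allow a constant factor $\rho\in(0,1]$ in front of the covariance in (1). Theorem 1 is the case $\rho=1$. Write
$$\bar\phi=\mathbb E_p\phi,\qquad \Lambda(\omega)=\log\!\int e^{\omega\cdot\phi}d\mu,\qquad \pi_\omega=e^{\omega\cdot\phi-\Lambda(\omega)},\qquad \sigma(\omega)=\max_{y\in\mathcal C}\omega\cdot y.$$
The gradient and Hessian of $\Lambda$ are bounded, and $|\Lambda(\omega)|\le L|\omega|$. For some $\delta>0$,
$$\sigma(\omega)-\omega\cdot\bar\phi\ge\delta|\omega|,\qquad 0\le\sigma(\omega)-\Lambda(\omega)=o(|\omega|)\quad\text{as }|\omega|\to\infty.\tag{5}$$
The first bound holds because $\bar\phi$ is interior. For the second, cover the support of $\phi$ by finitely many $\epsilon$-balls centered in it. Each has mass at least some $c_\epsilon>0$, so $\Lambda(\omega)\ge\sigma(\omega)-2\epsilon|\omega|+\log c_\epsilon$.

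By (5), the negative log-likelihood $\mathcal N(\theta)=\theta\cdot\bar\phi+\Lambda(-\theta)$ is coercive. Its Hessian $\operatorname{Cov}_{q_\theta}(\phi)$ is positive definite because $\mathcal C$ has nonempty interior. Thus $\theta^\circ$ exists, is unique, and satisfies $\mathbb E_{q_{\theta^\circ}}\phi=\bar\phi$.

In Steps 1–4 we assume $\gamma>0$.

**Step 1: $u$ is bounded.** By Lemma 1,
$$|\eta|\le|\eta(0)|,\qquad |s|\le\max\{|s(0)|,(2\kappa+1)L|\eta(0)|\}.$$
So $w(u)$ and $e^uw(u)$ stay in an interval $[w_-,w_+]\subset(0,\infty)$. The velocity is bounded, and the solution is global. By (4),
$$\tfrac{d}{dt}\tfrac12|\eta|^2\le-\rho w_-\operatorname{Var}_q(u).\tag{6}$$

**Step 2: $\omega$ is bounded.** The variance in (6) could degenerate if $q$ collapsed. To exclude this, define
$$U=\tfrac12|\omega|^2-s\Lambda(\omega)/\gamma.$$
Since $\dot\omega=\int\phi\,dr$ and $\dot s=\gamma\int dr$,
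$$\dot U=\int\log\pi_\omega\,dr-\frac s\gamma\nabla\Lambda\cdot\dot\omega
\le\mathbb E_p[w(u)\log\pi_\omega]-\mathbb E_q[e^uw(u)\log\pi_\omega]+C.$$
We have $q\le e^{2L|\eta|}\pi_\omega$, and $-t\log t\le1/e$ for $t>0$. So the second term on the right is at most $C$.

For the first term, write $\log\pi_\omega=(\omega\cdot\phi-\sigma)+(\sigma-\Lambda)$. The first bracket is nonpositive $p$-almost surely, so
$$\mathbb E_p[w(u)\log\pi_\omega]\le w_-(\omega\cdot\bar\phi-\sigma)+w_+(\sigma-\Lambda).$$
Together with (5), this gives
$$\dot U\le C-c|\omega|.\tag{7}$$
This is a pointwise inequality, valid whenever $(\eta,s)$ lies in a fixed bounded set. Since $U=\frac12|\omega|^2+O(|\omega|)$, it shows that $U$ decreases whenever $U$ is large. Hence $\omega$ and $\theta=\eta-\omega$ are bounded.

**Step 3: convergence.** Boundedness of $\theta$ gives $\operatorname{Var}_q(u)\ge c|\eta|^2$, so $\eta\to0$ by (6). Next,
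$$\dot s=\gamma w(s)(1-e^s)+O(|\eta|).$$
Thus $\frac d{dt}s^2\le-cs^2+o(1)$, and $s\to0$. Finally,
$$\dot\theta=-f''(1)\nabla\mathcal N(\theta)+O(|\eta|+|s|).$$
As $\mathcal N$ is strongly convex on balls, $\frac d{dt}|\theta-\theta^\circ|^2\le-c|\theta-\theta^\circ|^2+o(1)$. So $\theta\to\theta^\circ$.

**Step 4: the rate.** Using $\mathbb E_{q_{\theta^\circ}}\phi=\bar\phi$, the Jacobian at $z^\circ$ in the coordinates $(\eta,s,\theta)$ is
$$-f''(1)\begin{pmatrix}\rho F&0&0\\ \gamma\bar\phi^\top&\gamma&0\\ *&*&F\end{pmatrix}.$$
It is block triangular with real negative spectrum. For $\rho=1$ its largest eigenvalue is $-\lambda^\circ$. The linearization theorem and Step 3 prove (a).

**Part (b).** The set $\{\eta=0\}$ is invariant, and on it $\dot s=\gamma w(s)(1-e^s)$. For $\gamma\le0$, $|s|$ is nondecreasing there, so $z^\circ$ is not attracting.

If $\gamma=0$, then $s$ is constant and (6) still holds. Suppose $\theta\to\theta^\circ$. Then (6) gives $\eta\to0$, so $\dot\theta\to-w(s)(1-e^s)\bar\phi$. This limit is nonzero under the stated hypotheses, which contradicts the convergence of $\theta$. ∎

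## C. Proof of Theorem 2

Given the samples, the minibatch gradients depend only on $(\eta,s)$. On bounded sets of $(\eta,s)$ they are bounded and Lipschitz, uniformly in the samples. On such sets, an alternating step therefore differs from a simultaneous one by $O(h_k^2)$.

**Boundedness of $(\eta,s)$.** Put
$$\bar s=\max\{|s_0|,(2\kappa+1)L(|\eta_0|+1)\},\qquad y_k=(|s_k|-\bar s)_+.$$
Suppose $|\eta_k|^2\le|\eta_0|^2+1$, $y_k\le1$ and $h_k\le1$. The function $(|s|-\bar s)_+^2$ has a Lipschitz derivative, so Lemma 1 for the empirical measures gives
$$|\eta_{k+1}|^2\le|\eta_k|^2+Ch_k^2,\qquad y_{k+1}^2\le y_k^2+Ch_k^2.$$
Take $\varepsilon=\min\{1,1/C\}$. By induction, the supposed bounds hold for all $k$ on every sample path.

The sample covariance has mean $\rho=1-1/n$ times the true covariance. Consequently,
$$z_{k+1}=z_k+h_k\big(v_\rho(z_k)+\xi_k+O(h_k)\big),\tag{8}$$
where $v_\rho$ is the field of Appendix B and the $\xi_k$ are bounded martingale differences.

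**Boundedness of $\omega$.** Work on the convex set $\{(\omega,s):|s|\le\bar s+1\}$. Choose a constant $U_0$ with $U+U_0\ge1+|\omega|^2/4$ there. Since $|\nabla U|\le C(1+|\omega|)$ and $\nabla^2U$ is bounded, $\sqrt{U+U_0}$ has bounded first and second derivatives.

Let $\chi$ be smooth and nondecreasing, zero below a threshold, and eventually of slope one. Put $\Psi=\chi(\sqrt{U+U_0})$. By (7), a large threshold ensures $\nabla\Psi\cdot v_\rho\le0$ at all iterates. Taylor's formula then gives
$$\mathbb E[\Psi_{k+1}\mid z_0,\dots,z_k]\le\Psi_k+Ch_k^2.$$
So $\Psi_k+C\sum_{j\ge k}h_j^2$ is a nonnegative supermartingale. It is almost surely bounded, and hence so is $z_k$.

**Convergence.** We use the Kushner–Clark theorem (1978, Theorem 2.3.1) in the following form. Suppose that a bounded sequence satisfies (8), that $h_k\to0$ and $\sum h_k=\infty$, and that $\sum h_k\xi_k$ converges. If the locally Lipschitz field $v_\rho$ has a globally asymptotically stable equilibrium, then the sequence converges to it.

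Here $\sum h_k\xi_k$ is an $L^2$-bounded martingale, so it converges almost surely. Appendix B shows that $z^\circ$ is globally asymptotically stable for $v_\rho$. ∎

## D. Proof of Theorem 3

For a nonnegative function $a(t)$, write $\langle a\rangle=\limsup_{T\to\infty}T^{-1}\int_0^Ta\,dt$. Let $\mathcal K(t)=\mathrm{KL}(p\|q_{\theta(t)})$.

Lemma 1 and Step 1 of Appendix B use neither finite dimension nor Assumption 2. So $u$ is bounded and $\int_0^\infty\operatorname{Var}_q(u)\,dt<\infty$. Since $|\dot\eta|^2\le C\operatorname{Var}_q(u)$, we get $\int_0^T|\dot\eta|\,dt=o(\sqrt T)$.

**Step 1: $u$ controls the divergence.** Fix $\epsilon\in(0,1)$ and choose $\omega'$ with $\|\log p-\log\pi_{\omega'}\|_\infty\le\epsilon$. Let $\bar u=\mathbb E_pu=s+\eta\cdot\bar\phi$, and define
$$U=\tfrac12|\omega-\omega'|^2-\bar u\,\big(\Lambda(\omega)-\Lambda(\omega')\big)/\gamma.$$
Then $U\ge\frac14|\omega-\omega'|^2-C$. Since $\dot{\bar u}=\gamma\int dr+\bar\phi\cdot\dot\eta$,
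$$\dot U=\int\log\frac{\pi_\omega}{\pi_{\omega'}}\,dr+O\big(|\bar u|+|\omega-\omega'|\,|\dot\eta|\big).$$
With $M=\mathbb E_qe^u$ we have $e^uq=M\pi_\omega$. Hence $\log(\pi_\omega/\pi_{\omega'})=g-\log M+O(\epsilon)$. The inequality $g(e^g-1)\ge e^g-1-g\ge0$ gives
$$\int g\,dr=-\mathbb E_p[w(u)g(e^g-1)]\le-w_-\,(M-1-\bar u+\mathcal K).$$
Put $a=\mathbb E_p|u|+\mathbb E_q|u|$. Then $|M-1|+|\log M|+|\bar u|\le Ca$, so
$$\dot U\le-w_-\mathcal K+C\big(\epsilon+a+|\omega-\omega'|\,|\dot\eta|\big),\tag{9}$$
with $C$ independent of $\epsilon$.

Let $R_T=\max_{t\le T}|\omega-\omega'|$. Integrating (9) gives $R_T^2\le O(T)+R_T\,o(\sqrt T)$, so $R_T=O(\sqrt T)$. The last term of (9) therefore has vanishing time average. Averaging (9) and letting $\epsilon\to0$ yields
$$\langle\mathcal K\rangle\le C\langle a\rangle<\infty.\tag{10}$$

**Step 2: $u$ vanishes on average.** Let $y=|u-\mathbb E_qu|$. This function is bounded, and $\langle\mathbb E_qy\rangle=0$. For each $\lambda>0$, the Donsker–Varadhan inequality gives
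$$\lambda\,\mathbb E_py\le\mathcal K+\log\mathbb E_qe^{\lambda y}\le\mathcal K+C_\lambda\mathbb E_qy.$$
Thus $\langle\mathbb E_py\rangle\le\langle\mathcal K\rangle/\lambda$ for every $\lambda$, and (10) forces $\langle\mathbb E_py\rangle=0$.

Put $b=\mathbb E_py+\mathbb E_qy+|\dot\eta|$, so that $\langle b\rangle=0$. Since $|u-\bar u|\le y+\mathbb E_py$,
$$\dot{\bar u}=\gamma w(\bar u)(1-e^{\bar u})+O(b),\qquad\text{so}\qquad \tfrac d{dt}\bar u^2\le-c\bar u^2+Cb.$$
It follows that $\langle\bar u^2\rangle=0$. As $a\le2|\bar u|+Cb$, we get $\langle a\rangle=0$. Now (10) gives $\langle\mathcal K\rangle=0$. ∎

## E. Proof of Theorem 4

We use the Łojasiewicz inequality (see Absil et al., 2005). If $J$ is real analytic near $\bar z$, then $|J-J(\bar z)|^\beta\le C|\nabla J|$ near $\bar z$ for some $\beta\in[\frac12,1)$. The following consequence is standard.

**Lemma 3.** *Let $\mathcal L$ be $C^1$ on a ball centered at $\bar z$, with $\mathcal L(\bar z)=0$. Fix $c,C>0$ and $\beta\in[\frac12,1)$. Consider a solution of (2) that satisfies*
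$$\mathcal L\ge0,\qquad \mathcal L^\beta\le C|v|,\qquad \dot{\mathcal L}\le-c|v|^2$$
*while it is in the ball. If it starts close enough to $\bar z$, it stays in the ball and converges to an equilibrium $z_\infty$ with $\mathcal L(z_\infty)=0$. Moreover, $|z(t)-z_\infty|\le C'\mathcal L(z(t))^{1-\beta}$. This bound decays exponentially if $\beta=\frac12$ and polynomially otherwise.*

*Proof.* While $\mathcal L>0$, we have $-\frac d{dt}\mathcal L^{1-\beta}\ge(1-\beta)(c/C)|v|$. If $\mathcal L$ reaches zero, the solution stops. So the length travelled in the ball after time $t$ is at most $C'\mathcal L(z(t))^{1-\beta}$. This prevents exit from a start near $\bar z$, and it gives convergence. The rates follow from $\dot{\mathcal L}\le-(c/C^2)\mathcal L^{2\beta}$. ∎

*Proof of the theorem.* Since $\dot\theta=-\nabla\Phi+\nabla_\theta\Delta$,
$$\dot W=-|\nabla\Phi|^2+|\nabla_\theta\Delta|^2-\tau|\nabla_\omega\Delta|^2-\gamma(\partial_s\Delta)^2.$$
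Put $Q=|\nabla_{\omega,s}\Delta|=|\nabla_{\omega,s}V|$. On $\Omega$, Lemma 2 and Cauchy–Schwarz give
$$|\nabla_\theta\Delta|^2\le G^2(|\partial_s\Delta|+2DQ)^2\le G^2(1+2D)\big((\partial_s\Delta)^2+2DQ^2\big).$$
The conditions on $\gamma$ and $\tau$ then imply, on $\Omega$,
$$\dot W\le-|\nabla\Phi|^2-cQ^2\le-c'|v|^2,\qquad |\nabla\Phi|+|\nabla W|\le C|v|.\tag{11}$$
At every point of $\Omega$, either $v=0$ or $\dot W<0$, so the solution stays in $\Omega$. Since $W\ge0$, integrating (11) gives the stated bound. It also gives $\int|v|^2dt<\infty$, which excludes blow-up in finite time.

In the analytic case, let $\bar z$ be an accumulation point and put $\mathcal L=W-W(\bar z)$. This is nonnegative along the solution. By (11) and the Łojasiewicz inequality, Lemma 3 applies once the solution is close to $\bar z$. The limit satisfies $\nabla\Phi=0$ by (11). ∎

**Finiteness of $D$.** Suppose $H_\omega=\omega\cdot\psi$ and $\log p=\omega'\cdot\psi+s'$. Then $g=\zeta\cdot(\psi,1)$ with $\zeta=(\omega-\omega',\,s-s'-\log Z_\theta)$. By Lemma 2,
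$$\zeta\cdot\nabla_{\omega,s}\Delta=\mathbb E_p[w(u)g(e^g-1)]\ge e^{-\kappa\|g\|_\infty}\Delta.$$
If $\Omega$ is bounded, we can therefore take $D=\kappa\sup_\Omega|\zeta|e^{\kappa\|g\|_\infty}<\infty$.

## F. Proof of Theorem 5

### F.1 Notation and Setup

Dividing $f$ by $\bar w$ rescales time, so we assume $\bar w=1$. Let $\tilde{\mathbb E}$ denote expectation under the probability density $w(\log(p/q_{\theta^*}))\,p$. Put $K=\nabla_\theta^2V(z^*)$, $m=m_{\theta^*}$ and $\Phi^*=\Phi(\theta^*)=V(z^*)$. All $o(\cdot)$ terms refer to $z\to z^*$.

The functions $\Phi$ and $\Delta$ are analytic and locally minimal at $z^*$. Since $g=0$ at $z^*$, Lemma 2 gives
$$\nabla^2\Delta(z^*)=\tilde{\mathbb E}[\nabla g\nabla g^\top],\qquad \nabla g=(m,\nabla H_{\omega^*},1).\tag{12}$$
Write $v=(X,Y,S)$, and define
$$N=\tfrac12\big(|X|^2+|Y|^2/\tau+S^2/\gamma\big),\qquad P=S+Y\cdot\tilde{\mathbb E}\nabla H_{\omega^*}.$$
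Terms containing $S$ are omitted if $\gamma=0$. In $\dot N$, the mixed second derivatives between the two players cancel. By (12) and Jensen's inequality,
$$\begin{aligned}
\dot N&=-X^\top KX-\tilde{\mathbb E}(Y\cdot\nabla H_{\omega^*}+S)^2+o(|v|^2)\le-X^\top KX-P^2+o(|v|^2),\\
\dot V&=-|X|^2+|Y|^2/\tau+S^2/\gamma.
\end{aligned}\tag{13}$$
In each of the two cases below, we construct a function satisfying the hypotheses of Lemma 3 near $z^*$.

### F.2 The Case $\gamma>0$

Take a Łojasiewicz exponent $\beta$ common to $\Delta$ and $\Phi$. By Lemma 2,
$$\Delta^\beta\le C|\nabla\Delta|\le C(|v|+\Delta).$$
Since $\beta<1$, the last term can be absorbed on the left near $z^*$. Then $|\nabla\Phi|\le|X|+|\nabla_\theta\Delta|\le C|v|$. We obtain
$$\Delta^\beta+(\Phi-\Phi^*)^\beta\le C|v|,\qquad \Delta=o(|v|).\tag{14}$$
Recall that $S=-\gamma\partial_s\Delta$. Lemma 2, (12) and (14) give
$$\begin{aligned}
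\dot\Delta&=-\frac S\gamma\,m\cdot X-\frac{|Y|^2}\tau-\frac{S^2}\gamma+o(|v|^2),\\
\frac d{dt}\frac{S^2}\gamma&=-2S(m\cdot X+P)+o(|v|^2).
\end{aligned}\tag{15}$$
By (3), we can choose $\nu\in(0,\gamma)$ with $K+\nu I\succ0$. Define
$$\mathcal L=N-S^2/\gamma+\nu(V-\Phi^*)+2\gamma\Delta.$$
When (13) and (15) are combined, the terms in $S\,m\cdot X$ cancel:
$$\dot{\mathcal L}\le-X^\top(K+\nu I)X-(P-S)^2-\Big(1-\frac\nu\gamma\Big)S^2-\frac{2\gamma-\nu}\tau|Y|^2+o(|v|^2).$$
Hence $\dot{\mathcal L}\le-c|v|^2$ near $z^*$.

To bound $\mathcal L$ below, note that $\|g\|_\infty\to0$, so $\Delta=(\frac12+o(1))\tilde{\mathbb E}g^2$. By Cauchy–Schwarz,
$$(S/\gamma)^2=\big(\mathbb E_p[w(u)(e^g-1)]\big)^2\le(1+o(1))\tilde{\mathbb E}g^2=(2+o(1))\Delta.$$
Using $V=\Phi-\Delta$, we get
$$\mathcal L\ge\nu(\Phi-\Phi^*)+(2\gamma-\nu)\Delta-\frac{S^2}{2\gamma}\ge\nu(\Phi-\Phi^*)+(\gamma-\nu-o(1))\Delta.$$
So $\mathcal L\ge0$ near $z^*$, and $\mathcal L=0$ forces $\Phi=\Phi^*$ and $\Delta=0$. Finally, $\mathcal L\le C(|v|^2+\Phi-\Phi^*+\Delta)$, so (14) gives $\mathcal L^\beta\le C|v|$.

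### F.3 The Case $\gamma=0$

Now $K\succ0$. Choose $0<\nu<\lambda_{\min}(K)/2$ and put $\mathcal L=N-\nu(V-\Phi^*)$. By (13),
$$\dot{\mathcal L}\le-X^\top(K-\nu I)X-\nu|Y|^2/\tau+o(|v|^2)\le-c|v|^2.$$
The Łojasiewicz inequality for $V(\cdot,\cdot,s^*)$ gives $|\mathcal L|^\beta\le C|v|$.

Near $z^*$, the function $V$ is $2\nu$-strongly convex in $\theta$. With $\delta=|\theta-\theta^*|$, this gives
$$V-\Phi^*\le-\Delta(\theta^*,\omega,s^*)+|X|\delta-\nu\delta^2.$$
Consequently,
$$\mathcal L\ge\tfrac12|X|^2-\nu|X|\delta+\nu^2\delta^2+\nu\Delta(\theta^*,\omega,s^*)\ge\tfrac12\nu^2\delta^2+\nu\Delta(\theta^*,\omega,s^*).$$
So $\mathcal L\ge0$, and $\mathcal L=0$ forces $\theta=\theta^*$ and $\Delta=0$.

### F.4 Conclusion

In both cases, Lemma 3 applies on every sufficiently small ball around $z^*$. This proves Lyapunov stability, convergence and the rate.

If the Hessian of $V$ is nonsingular, then $|v|\ge c|z-z^*|$ near $z^*$, while $\mathcal L\le C|z-z^*|^2$. So $z^*$ is an isolated equilibrium and we may take $\beta=\frac12$. Lemma 3 then gives
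$$|z(t)-z^*|\le Ce^{-ct}|z(0)-z^*|.\qquad∎$$
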